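# UCB with screening: finite-time regret bounds in the optimal number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic $K$-armed bandits played in rounds and present an algorithm called ScreenUCB. For every regular function $h\ge\log$, its regret is $O(\sum_i h(T/H_i)/\Delta_i)$, where $H_i=\sum_j\min\{\Delta_i^{-2},\Delta_j^{-2}\}$. The bound holds in expectation and in any prescribed moment. For every $K$, $T$ and $h$ for which this bound is non-trivial, we prove that ScreenUCB attains it in the fewest rounds possible, up to a constant factor.

The choice $h=\log$ improves the regret bound of ClusUCB to that of OCUCB and gives the minimax rate $O(\sqrt{KT})$. The number of rounds necessary and sufficient for the OCUCB bound is of order
$$\frac{\log(T/K)}{\log\log(T/K)}\Big(1+\big(\log^*K-\log^*(T/K)\big)_+\Big).$$

## 1. Introduction

A learner has $K\ge2$ arms and $T\ge K$ pulls. Arm $i$ yields independent rewards from a fixed distribution on $[0,1]$ with mean $r_i$. Put $r^*=\max_i r_i$ and $\Delta_i=r^*-r_i$. If $N_i(t)$ is the number of pulls of arm $i$ among the first $t$, the regret is
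$$R_T=\sum_{i=1}^K\Delta_iN_i(T).$$
In a *round*, also called a batch, the learner commits to a list of pulls and sees the rewards only afterwards.

Lai & Robbins (1985) showed that logarithmic regret is unavoidable. UCB1 (Auer et al., 2002) has expected regret $O(\sum_i\log T/\Delta_i)$, and MOSS (Audibert & Bubeck, 2009) has the minimax rate $O(\sqrt{KT})$. OCUCB (Lattimore, 2015) combines the minimax rate with the sharper bound $O(\sum_i\max\{1,\log(T/H_i)\}/\Delta_i)$. Ada-UCB (Lattimore, 2018) has a bound of the same type and the optimal asymptotic constant for Gaussian rewards. These algorithms adapt after every pull.

The published guarantees for few rounds are weaker. UCB-Improved (Auer & Ortner, 2010) uses $O(\log T)$ rounds and has regret $O(\sum_i\log(T\Delta_i^2)/\Delta_i)$. The paper *UCB with clustering and improved exploration* (Anonymous) introduces ClusUCB, which uses $O(\log(T/K))$ rounds. Its main theorem yields the leading term $\sum_i\log(T\Delta_i^2/\sqrt{\log K})/\Delta_i$ and the worst-case rate $O(\sqrt{KT\log K})$. Its authors note that both fall short of OCUCB, and they leave the minimax rate open.

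Cesa-Bianchi et al. (2013) obtain regret $O(\sqrt{KT\log K})$ in $O(\log\log T)$ rounds. Following Perchet et al. (2016), Gao et al. (2019) show that the UCB1 bound requires $\Omega(\log T/\log\log T)$ rounds. Esfandiari et al. (2021) attain that bound in $O(\log T)$ rounds.

### Our Work

We improve the main theorem of the ClusUCB paper as follows.

1. ScreenUCB attains both bounds of OCUCB, in any prescribed moment. For $T\ge K\log K$ it uses $O(\log(T/K)/\log\log(T/K))$ rounds, whose lengths are fixed in advance.
2. We determine the number of rounds required by a whole family of regret bounds, for every number of arms. The lower bound allows randomized, data-dependent round lengths. It exhibits an iterated logarithm of $K$ that is paid again at every scale of the gaps.
3. Algorithms that pull all surviving arms equally often, as ClusUCB does, cannot match this. They may need $\Omega(\log T)$ rounds even for the UCB1 bound.

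Table 1: Orders of the guarantees when all sub-optimal gaps equal $\Delta$, $T\Delta^2\ge 2K$ and $T\ge K\max\{8,\log K\}$

| Algorithm | Gap-dependent | Gap-independent | Rounds |
|---|---|---|---|
| UCB-Improved | $\frac K\Delta\log(T\Delta^2)$ | $\sqrt{KT\log K}$ | $\log T$ |
| ClusUCB | $\frac K\Delta\log\frac{T\Delta^2}{\sqrt{\log K}}$ | $\sqrt{KT\log K}$ | $\log\frac TK$ |
| Esfandiari et al. | $\frac K\Delta\log T$ | – | $\log T$ |
| OCUCB, Ada-UCB | $\frac K\Delta\log\frac{T\Delta^2}{K}$ | $\sqrt{KT}$ | $T$ |
| ScreenUCB | $\frac K\Delta\log\frac{T\Delta^2}{K}$ | $\sqrt{KT}$ | $\frac{\log(T/K)}{\log\log(T/K)}$ (optimal) |

Relative to OCUCB and Ada-UCB, the gain is in rounds and moments, and the order of the expected regret is the same. Our constants are large, and we do not claim the Lai–Robbins constant.

Three ideas are borrowed. A confidence level that depends on the elapsed fraction of the horizon comes from OCUCB. Counting pending pulls inside an index appears in Desautels et al. (2014). Tower-type growth of sample sizes, and the resulting $\log^*K$, were found by Agarwal et al. (2017) for best-arm identification.

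Section 2 describes the algorithm and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Screened UCB

**Notation.** We fix an optimal arm $*$. We write $x\vee y=\max\{x,y\}$, $\ell(y)=1\vee\log(ey)$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For $y\ge1$, let
$$\nu(y)=\min\{k\ge0:\exp^{(k)}(y)\ge K\},$$
where $\exp^{(k)}$ is the $k$-fold iterated exponential. This differs from $(\log^*K-\log^*y)_+$ by at most $1$.

A non-decreasing function $h:(0,\infty)\to[1,\infty)$ is *admissible* if
$$h\ge\ell\qquad\text{and}\qquad h(xy)\le2y^{1/4}h(x)\quad\text{for all }x>0,\ y\ge1.\tag{1}$$
Examples are $\rho\,\ell(y)$ for $\rho\ge1$, $\ell(Ky)$, and $2(1\vee y)^{1/4}$. An admissible $h$ defines the schedule
$$s_1=K,\qquad h_m=h(T/s_m),\qquad \nu_m=\nu(h_m),\qquad s_{m+1}=\min\big\{T,\ \lceil2h_m^{1/8}\rceil s_m\big\}.$$
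It ends at the first $J$ with $s_J=T$. Every ratio $s_{m+1}/s_m$ is at most $3h_m^{1/8}$, and every ratio except possibly the last is at least $2h_m^{1/8}$. Set
$$M_h=\sum_{m=1}^J(1+\nu_m).$$

**The algorithm.** Each arm has a *current block* of $n_i$ rewards, with average $\hat r_i$. Rewards received after that block are *unread* and do not influence decisions. For a multiplier $\gamma\ge1$, the index of the $x$-th pull of arm $i$ is
$$I_i(x)=\begin{cases}\hat r_i+\sqrt{\gamma/x}-n_i^{-1/2},&x\le\gamma n_i,\\[2pt] \hat r_i-n_i^{-1/2}\log\dfrac{x}{\gamma n_i},&x>\gamma n_i.\end{cases}$$

> **Algorithm 1** ScreenUCB
>
> **Input:** horizon $T$, admissible $h$, constant $\kappa\ge1$.
>
> **Initialization:** Pull each arm once. This reward is its first block, and $N_i=1$.
>
> **For** each phase $m=1,\dots,J$, stopping once $T$ pulls have been made:
> - *Exploration.* Call Round$(s_m,\ \kappa h_m)$.
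> - *Screening.* Call Round$(\lceil s_m/(2\nu_m+1)\rceil,\ 1)$ a total of $2\nu_m+1$ times.
>
> **Procedure** Round$(s,\gamma)$:
> 1. Repeat $s$ times: choose $i$ maximizing $I_i(N_i+1)$ and increase $N_i$ by one.
> 2. Make these $s$ pulls.
> 3. For each arm with at least $2n_i$ unread rewards, read all of them and make them its current block.

ScreenUCB uses at most $2M_h+1$ rounds. Exploration rounds keep the estimate of the optimal arm accurate. Screening rounds move many samples onto nearly optimal arms before the next, longer phase starts. The second branch of the index prevents an arm with a few lucky rewards from taking over a long round.

## 3. Main results

**Theorem 1 (*Regret bound*).** *For every $p\ge1$ there are $\kappa$ and $C$, depending only on $p$, with the following property. For every admissible $h$, every instance and every $b\in(0,1]$, ScreenUCB satisfies*
$$\mathbb E[R_T]\le\|R_T\|_p\le C\sum_{i=1}^K\frac{h(T/H_i)}{\bar\Delta_i}+T\max_{i:\Delta_i<b}\Delta_i,$$
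*where $\bar\Delta_i=\Delta_i\vee b$ and $H_i=\sum_{j=1}^K(\bar\Delta_i\vee\bar\Delta_j)^{-2}$.*

*Proof.* See Section 4. □

**Corollary 1 (*Gap-dependent bound*).** *Suppose the optimal arm is unique. Let $b$ be the smallest positive gap and $H=\sum_{j\ne*}1/\Delta_j$. With $h=\ell$,*
$$\|R_T\|_p\le C\sum_{i\ne*}\frac{\ell(T\Delta_i/H)}{\Delta_i}\le2C\sum_{i\ne*}\frac{\ell(T/H_i)}{\Delta_i}.$$

*Proof.* See Appendix A. □

The last expression is the OCUCB bound. For comparison, the two $\rho_s$-terms that Theorem 1 of the ClusUCB paper charges to every arm with $\Delta_i>b$ add up to
$$\frac{2T\Delta_i^2/x+32\log x}{\Delta_i}\ \ge\ \frac{32\log(T\Delta_i^2/6)}{\Delta_i},\qquad x=\Big(\frac{\psi T\Delta_i^4}{16\rho_s^2}\Big)^{\rho_s},$$
whatever the tuning. If the arms are numbered by increasing gap, then $T/H_i\le T\Delta_i^2/i$. Our bound therefore divides the argument of the logarithm by the rank of the arm. With equal gaps and $T\Delta^2=K\log^2K$, it replaces $K\log K/\Delta$ by $K\log\log K/\Delta$.

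**Corollary 2 (*Gap-independent bound*).** *For every admissible $h$, $\|R_T\|_p\le C\,h(1)\sqrt{KT}$. In particular, $h=\ell$ gives $O(\sqrt{KT})$.*

*Proof.* See Appendix A. □

### Analysis of the number of rounds

Let $\mathbb P_0$ be the instance in which all arms are Bernoulli$(\frac12)$. Let $\mathbb P_{i,\Delta}$ be obtained from it by raising the mean of arm $i$ to $\frac12+\Delta$. On $\mathbb P_{i,\Delta}$, Theorem 1 with $b=\Delta$ gives $C\frac K\Delta h(T\Delta^2/K)$.

**Theorem 2 (*Lower bound on rounds*).** *Let $h$ be admissible, $B\ge1$ and $T/K\ge800B\,h(T/K)$. Consider any algorithm, possibly with randomized and data-dependent round lengths. Suppose that*
$$\mathbb E[R_T]\le B\,\frac K\Delta\,h\Big(\frac{T\Delta^2}{K}\Big)$$
*on every $\mathbb P_{i,\Delta}$ with $0<\Delta\le\frac12$. Then its expected number of rounds under $\mathbb P_0$ is at least $c_BM_h$, where $c_B>0$ depends only on $B$.*

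*Proof.* See Section 5. □

If the condition on $T/K$ fails, then by (1) the displayed bound exceeds $T\Delta/1600$ for every $\Delta$, so it is trivial up to a constant. In all other cases, $\Theta(M_h)$ rounds are necessary and sufficient.

**Corollary 3 (*Regret versus rounds*).** *Let $L=\log(T/K)\ge2$ and $h=\rho\,\ell$ with $\rho\ge1$. Up to universal constant factors,*
$$M_h\asymp\Big(1+\frac{L}{\log(\rho L)}\Big)\Big(1+\big(\log^*K-\log^*(\rho L)\big)_+\Big).$$

*Proof.* See Appendix A. □

This is the number of rounds needed to come within a factor $O(\rho)$ of the OCUCB bound. Taking $\rho=1$ gives the formula in the abstract. Its second factor is bounded when $T\ge K\log K$.

## 4. Proof of Theorem 1

Put $q=160p$. Constants $C$ depend only on $p$ and may change from line to line. We analyse the schedule run to its end, without stopping at $T$, which can only increase the number of pulls of each arm.

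Since $\nu_m\le K-1$, phase $m$ has at most $4s_m$ pulls. At most $13s_m$ pulls have been made by its end.

The *threshold* $\theta$ of a round is the index of the last pull allocated in it. The function $I_i$ is decreasing, with inverse
$$d_i(\theta)=\gamma n_i\,\varphi\big(\sqrt{n_i}(\hat r_i-\theta)\big),\qquad \varphi(z)=\begin{cases}(1-z)^{-2},&z\le0,\\ e^z,&z>0.\end{cases}$$
Here $n_i$ and $\hat r_i$ are the values before the round. Let $N_i$ and $n_i'$ be the count and the block size after it. Then
$$N_i\le d_i(\theta)\ \text{ if arm $i$ was pulled in the round},\qquad d_i(\theta)\le N_i+1\le4n_i'\ \text{ for every }i.\tag{2}$$
The first two inequalities hold because pulls are allocated in decreasing order of index. For the third, block sizes at least double, so the blocks hold at most $2n_i'-1$ rewards. At most $2n_i'-1$ further rewards are unread.

For a block of arm $i$ with size $n$ and average $\hat r$, define its *error* $u=n^{-1/2}+|\hat r-r_i|$ and put $Z=\sqrt n\,u$. For $y>0$, let
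$$D_i(y)=\max_{\text{blocks of }i}n\,\varphi\big(\sqrt n(u-y)\big).$$
By the first inequality in (2),
$$\text{the rounds with }\gamma\le\gamma_0\text{ and }\theta\ge r_i+y\text{ together contain at most }\gamma_0D_i(y)\text{ pulls of arm }i.\tag{3}$$

**Lemma 1.** *For each arm, with constants that do not depend on $\kappa$:*

*(a) The largest error among its blocks of size at least $x$ has $L^q$ norm at most $C/\sqrt x$. If a block of size $n$ is about to be read, then, given the rewards read so far, the largest error among this block and later ones has $L^q$ norm at most $C/\sqrt n$.*

*(b) $\|D_i(y)\|_q\le C/y^2$.*

*(c) $\mathbb E\sum_{\rm blocks}u^{-1}\mathbf 1\{u>y,\ Z^2\ge g\}\le Ce^{-g/2}/y$ for all $y,g>0$.*

*Proof.* Whether a block is formed, and its size, depend only on rewards read earlier. Given those rewards, the block is an i.i.d. sample. Hoeffding's inequality and $2(z-1)^2\ge z^2-2$ give the conditional bound $\mathbb P(Z\ge z)\le15e^{-z^2}$ for $z\ge0$. In each part we take conditional expectations block by block and sum over sizes that at least double.

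For (a), bound the $q$-th power of the maximum by $\sum n^{-q/2}Z^q$.

For (b), a block with $Z\le\sqrt n\,y/2$ contributes at most $4/y^2$. Any other block contributes at most $ne^Z\le ne^{2Z-\sqrt n y/2}$. Now use $\mathbb Ee^{2qZ}\le C$ and $\sum(ne^{-\sqrt n y/2})^q\le Cy^{-2q}$.

For (c), we have $u^{-1}\le\sqrt n$, and the event implies $Z^2\ge(g+ny^2)/2$. Finally, $\sum\sqrt n\,e^{-ny^2/2}\le C/y$. □

Define
$$V_y=\sum_{i=1}^K(\Delta_i\vee y)^{-3/2}y^{-1/2}.$$
Comparing term by term, for $x\ge1$,
$$\sum_i(\Delta_i\vee y)^{-2}\le V_y\le\frac K{y^2},\qquad x^{-2}V_y\le V_{xy}\le x^{-1/2}V_y,\qquad V_y\ge\frac K{\sqrt y}\ \text{ if }y\le1.\tag{4}$$

Let $U_m$ be the largest error among the blocks of arm $*$ that are current at some time after the exploration round of phase $m$.

**Lemma 2 (*Accuracy of the optimal arm*).** *There is $\kappa$, depending only on $p$, such that for $m<J$, $x>0$ and every $y>0$ with $V_y\le s_m$,*
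$$\mathbb P(U_m>x)\le C\left[\Big(\frac{h_mV_y}{s_m}\Big)^q+\Big(\frac y{x\sqrt{h_m}}\Big)^q+\Big(\frac{s_m}T\Big)^q\right].$$

*Proof.* For $k\le m$, put $y_k=y(s_m/s_k)^3$ and $g_k=\kappa h_k$. Let $\theta_k$ be the threshold of the exploration round of phase $k$. Let $u_k$ be the error of the current block of $*$ just before that round.

If $\theta_k>r^*+y_k$, then (3) gives $s_k\le g_k\sum_iD_i(\Delta_i+y_k)$. By Lemma 1(b) and Markov's inequality, this has probability at most $C(h_kV_{y_k}/s_k)^q$. By (1) and (4),
$$\frac{h_kV_{y_k}}{s_k}\le2\,\frac{h_mV_y}{s_m}\Big(\frac{s_k}{s_m}\Big)^{1/4}.$$
Summing over $k$,
$$\mathbb P(\exists k\le m:\theta_k>r^*+y_k)\le C(h_mV_y/s_m)^q.\tag{5}$$

If instead $\theta_k\le r^*+y_k$, then $d_*(\theta_k)\ge g_k/(u_k+y_k)^2$. By (2), the block size of $*$ after the round satisfies
$$n'_*\ge\frac{g_k}{4(u_k+y_k)^2}.\tag{6}$$
Let $S_k$ be the event that $\theta_k\le r^*+y_k$, that $u_k>y_k$, and that $*$ receives no new block in this round. On $S_k$, (6) shows that the current block has $Z^2\ge g_k/16$.

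Let $G_k$ be the event that, for every $j\le k$, $\theta_j\le r^*+y_j$ and $S_j$ does not occur. It is determined by the rewards read before the exploration round of phase $k$. Put $a_k=\|U_k\mathbf 1_{G_k}\|_q$ and $a_0=2$, so that $\|u_k\mathbf 1_{G_{k-1}}\|_q\le a_{k-1}$.

On $G_k$ there are two possibilities.

- A new block is formed. Then we apply the conditional part of Lemma 1(a) together with (6).
- No block is formed. Then $u_k\le y_k$, so the current block has size at least $g_k/(16y_k^2)$, and we apply the first part of Lemma 1(a).

Hence, with $C_0$ independent of $\kappa$,
$$a_k\le C_0(y_k+a_{k-1})/\sqrt{g_k}.$$

Take $\kappa=(41C_0)^2\vee64q$. We claim that $a_{k-1}\le2y_k$ for $k\le m$. For $k=1$ it suffices that $y_1\ge1$. This is clear if $y\ge1$. Otherwise $s_m\ge V_y\ge K/\sqrt y$ gives $y_1\ge s_m/K\ge1$. For the induction step, $y_k\le27h_k^{3/8}y_{k+1}$ gives
$$a_k\le\frac{3C_0y_k}{\sqrt{\kappa h_k}}\le2y_{k+1}.$$
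It follows that $a_m\le3C_0y/\sqrt{g_m}$, and so
$$\mathbb P(G_m\cap\{U_m>x\})\le C\Big(\frac y{x\sqrt{h_m}}\Big)^q.\tag{7}$$

Finally, by the Cauchy–Schwarz inequality and Lemma 1(c),
$$\mathbb P(G_{k-1}\cap S_k)^2\le\mathbb E[u_k\mathbf 1_{G_{k-1}}]\ \mathbb E[u_k^{-1}\mathbf 1_{S_k}]\le2y_k\cdot\frac{Ce^{-g_k/32}}{y_k}.$$
Since $g_k\ge64q\log(T/s_k)$, we get $\sum_{k\le m}\mathbb P(G_{k-1}\cap S_k)\le C(s_m/T)^q$. Adding (5) and (7) proves the lemma. □

Now fix $\delta\in(0,1]$ and put
$$V=V_\delta,\qquad h^\circ=h(T/V),\qquad\tau=Vh^\circ.$$
Note that $s_1=K\le V\le\tau$. A phase *fails* if one of its rounds has $\theta<r^*-5\delta$.

**Lemma 3 (*Screening*).** *There is an absolute constant $\lambda_0$ such that, if $s_{m+1}=\lambda\tau$ with $\lambda\ge\lambda_0$, then phase $m+1$ fails with probability at most $C\lambda^{-2p}$.*

*Proof.* Put $\Lambda=s_{m+1}/V=\lambda h^\circ$. Let $k\le m$ be the last phase with $s_k\le\tau\sqrt\lambda$.

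If $s_k<V$, then (1) gives $s_{k+1}\le3s_kh_k\le6\tau$. This contradicts the choice of $k$ when $\lambda\ge36$. Hence $s_k\ge V$, and
$$h_m\le h_k\le h^\circ\le\Lambda.$$

*Step 1: the optimal arm is accurate.* Take $x=\delta\Lambda^{-1/80}$ and $y=\delta\sqrt{h_k}\,\Lambda^{-1/40}$. By (4), $V_y\le\Lambda^{1/20}h_k^{-1/4}V$. Also $s_{k+1}/V\ge\sqrt\lambda\,h^\circ\ge h_k\vee\sqrt\Lambda$. Therefore
$$\frac{h_kV_y}{s_k}\le3\Lambda^{1/20}h_k^{7/8}\frac V{s_{k+1}}\le3\Lambda^{1/20}\Big(\frac V{s_{k+1}}\Big)^{1/8}\le3\Lambda^{-1/80},$$
which is at most $1$ for large $\lambda_0$. Moreover, $s_k/T\le s_k/s_{m+1}\le\lambda^{-1/2}$. Lemma 2 gives $\mathbb P(U_k>x)\le C\lambda^{-2p}$. From now on assume $U_k\le x$.

*Step 2: few screening rounds are low.* Call a screening round of phase $m$ *low* if $\theta<r^*-2\delta$. Throughout this screening, $\hat r_*\ge r^*-\delta$ and
$$w:=\delta\sqrt{n_*}/2\ge\Lambda^{1/80}/2\ge2.$$
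In a low round, (2) gives $n_*'\ge n_*e^{2w}/4$. So $w$ increases to at least $we^w/2\ge e^w$, and it never decreases in other rounds.

For large $\lambda_0$, one low round makes $w\ge\Lambda^2\ge h_m$. After $\nu_m$ more, $w\ge K\vee\Lambda^2$, so $w^2\ge K\Lambda^2$. But $n_*\le13s_{m+1}$ and $\delta^2V\le K$ give $w^2\le4K\Lambda$, a contradiction.

Hence at most $\nu_m$ screening rounds are low. The other screening rounds contain at least $s_m/2$ pulls.

*Step 3: accurate good arms keep the threshold high.* Call arm $i$ *good* if $\Delta_i\le3\delta$, and put
$$W=\sum_{i\text{ not good}}D_i(\Delta_i/3)+\sum_{i\text{ good}}D_i(\delta\Lambda^{-1/4}).$$
By Lemma 1(b) and (4), $\|W\|_q\le CV\Lambda^{1/2}$. On the other hand, $s_m\ge s_{m+1}/(3h_m^{1/8})\ge V\Lambda^{7/8}/3$. So $W\le s_m/32$ except with probability $C\Lambda^{-3q/8}\le C\lambda^{-2p}$. Assume this as well.

By (3), the screening rounds that are not low give at most $W$ pulls to arms that are not good. The good arms thus have at least $s_m/4$ pulls by the end of phase $m$. By (2), their current block sizes sum to at least $s_m/16$ from then on.

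A block of arm $i$ with error above $\delta\Lambda^{-1/4}$ has size at most $D_i(\delta\Lambda^{-1/4})$. So, before each round of phase $m+1$, the good arms with current error at most $\delta\Lambda^{-1/4}$ have block sizes summing to at least $s_m/32$. Each of them has $\hat r_i\ge r^*-4\delta$ and $\delta\sqrt{n_i}\ge\Lambda^{1/4}$.

If such a round had $\theta<r^*-5\delta$, then (2) would give
$$\frac{s_m}{32}\exp(\Lambda^{1/4})\le\sum_id_i(\theta)\le13s_{m+1}+K\le42\Lambda^{1/8}s_m.$$
This is false for large $\lambda_0$. □

*Proof of Theorem 1.* Let $Q(\varepsilon)$ be the total number of pulls of arms with gap at least $\varepsilon$. We split the pulls counted by $Q(6\delta)$ into three cases.

**Case a:** *The pull is in the initialization or in a phase with $s_m<\lambda_0\tau$.* There are at most $13\lambda_0\tau$ such pulls.

**Case b1:** *The phase has $s_m\ge\lambda_0\tau$ and does not fail.* Here $\gamma\le\kappa h^\circ$, and $\theta\ge r_i+\Delta_i/6$ whenever $\Delta_i\ge6\delta$. By (3), there are at most $\kappa h^\circ\sum_{i:\Delta_i\ge6\delta}D_i(\Delta_i/6)$ such pulls. By Lemma 1(b) and (4), this has $L^p$ norm at most $C\tau$.

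**Case b2:** *The phase has $s_m\ge\lambda_0\tau$ and fails.* By Lemma 3, the number of such pulls has $L^p$ norm at most
$$\sum_{m:\,s_m\ge\lambda_0\tau}4s_m\cdot C(\tau/s_m)^2\le C\tau.$$

Take $\delta=\varepsilon/6$ and use $V_\varepsilon\le V_\delta\le36V_\varepsilon$. For $\varepsilon\in(0,1]$, the three cases give
$$\|Q(\varepsilon)\|_p\le C\,V_\varepsilon\,h(T/V_\varepsilon).\tag{8}$$
Moreover,
$$R_T\le T\max_{i:\Delta_i<b}\Delta_i+\int_0^1Q(\varepsilon\vee b)\,d\varepsilon.\tag{9}$$

Put $v_i(\varepsilon)=(\bar\Delta_i\vee\varepsilon)^{-3/2}\varepsilon^{-1/2}$. Then $V_{\varepsilon\vee b}\le\sum_iv_i(\varepsilon)$. For each $i$ we also have
$$V_{\varepsilon\vee b}\ge\sum_j(\bar\Delta_j\vee\varepsilon)^{-2}\ge H_i\,(1\vee\varepsilon/\bar\Delta_i)^{-2}.$$
By (1), $h(T/V_{\varepsilon\vee b})\le2(1\vee\varepsilon/\bar\Delta_i)^{1/2}h(T/H_i)$. Finally,
$$\int_0^\infty v_i(\varepsilon)\,(1\vee\varepsilon/\bar\Delta_i)^{1/2}\,d\varepsilon=\frac4{\bar\Delta_i}.\tag{10}$$
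The theorem follows from (8)–(10) and Minkowski's inequality. □

## 5. Proof of Theorem 2

We show that each scale of the gap forces rounds to end inside its own window of time. All these counts are taken under the single instance $\mathbb P_0$, so they can be added.

**Lemma 4.** *Let $x\ge4K$ and $\rho\ge1$ be integers with $t:=100\rho x\le T$, and put $\Delta=\sqrt{K/x}$. Suppose $\mathbb E[R_T]\le\rho K/\Delta$ on every $\mathbb P_i:=\mathbb P_{i,\Delta}$. Then, under $\mathbb P_0$, the expected number of rounds ending in $(10^{-5}x,\,t)$ is at least $(1+\nu(\rho))/490$.*

*Proof.* Draw the algorithm's random seed and a sequence of rewards for each arm in advance. Call an event *$(i,n)$-determined* if it depends on the sequence of arm $i$ only through its first $\lfloor n\rfloor$ entries.

Let $L_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on those entries. Under $\mathbb P_0$ the $L_i$ are independent, with mean $1$ and second moment $(1+4\Delta^2)^{\lfloor n\rfloor}\le e^{4\Delta^2n}$. If each $F_i$ is $(i,n)$-determined, then $\mathbb P_i(F_i)=\mathbb E_0[L_i\mathbf 1_{F_i}]$. By Cauchy–Schwarz,
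$$\frac1K\sum_i\mathbb P_i(F_i)\le\Big(e^{4\Delta^2n}\cdot\frac1K\sum_i\mathbb P_0(F_i)\Big)^{1/2}.\tag{11}$$

Let $\beta_0$ be the last end of a round at or before time $10^{-5}x$, or $0$ if there is none. Let $\beta_1,\beta_2,\dots$ be the following ends of rounds, set equal to $T$ once the horizon is reached. Put $Y_{i,j}=N_i(\min\{\beta_j,t\})$.

A round is planned before its rewards are seen. So changing the entries of arm $i$ beyond position $Y_{i,j-1}$ leaves $Y_{i,j-1}$, $Y_{i,j}$ and $\min\{\beta_j,t\}$ unchanged. This justifies each use of (11) below.

Define
$$z_0=\tfrac1{25},\qquad z_j=10^6\,4^j\rho\,e^{4z_{j-1}},\qquad n_j=z_j/\Delta^2.$$
Let $k$ be the first index with $z_k>\frac1{16}\log K$. Since $z_0<\frac1{16}\log2$, we have $k\ge1$. We bound the average over $i$ of the $\mathbb P_i$-probability of four kinds of events.

1. The event $\{Y_{i,0}>n_0\}$ is $(i,n_0)$-determined and holds for at most $10^{-5}x/n_0$ arms. By (11), the average is at most $(e^{0.16}\cdot25\cdot10^{-5})^{1/2}\le0.02$.
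2. For $1\le j<k$, the event $\{Y_{i,j-1}\le n_{j-1},\ Y_{i,j}>n_j\}$ is $(i,n_{j-1})$-determined and holds for at most $t/n_j$ arms. The average is at most $(100\rho\,e^{4z_{j-1}}/z_j)^{1/2}=0.01\cdot2^{-j}$.
3. The event $\{Y_{i,k-1}\le n_{k-1},\ Y_{i,k}>t/2\}$ is $(i,n_{k-1})$-determined and holds for at most one arm. The average is at most $(K^{1/4}/K)^{1/2}\le0.78$.
4. The regret assumption gives $\mathbb E_i[T-N_i(T)]\le\rho x$. By Markov's inequality, $\mathbb P_i(N_i(t)\le t/2)\le0.02$.

If none of these events occurs for arm $i$, then $Y_{i,k-1}\le n_{k-1}$ and $Y_{i,k}<N_i(t)$. So the $(i,n_{k-1})$-determined event
$$E_i=\{Y_{i,k-1}\le n_{k-1},\ \beta_k<t\}$$
occurs. Take $n=n_{k-1}$ and $\bar L=\frac1K\sum_iL_i$. By independence, $\mathbb E_0\bar L^2\le1+K^{-3/4}\le2$. Therefore
$$0.17\le\frac1K\sum_i\mathbb P_i(E_i)\le\mathbb E_0\big[\bar L\,\mathbf 1\{\beta_k<t\}\big]\le\sqrt{2\,\mathbb P_0(\beta_k<t)}.$$
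With $\mathbb P_0$-probability at least $1/70$, the window thus contains $k$ ends of rounds.

It remains to bound $k$ from below. We have $z_1\le5\cdot10^6\rho\le\exp^{(4)}(\rho)$. For $j\ge1$, $z_{j+1}\le4z_je^{4z_j}\le\exp^{(2)}(z_j)$. Hence $K<e^{16z_k}\le\exp^{(2k+4)}(\rho)$, and $1+\nu(\rho)\le2k+5\le7k$. □

*Proof of Theorem 2.* Constants $c_B,C_B>0$ depend only on $B$. Call phase $m$ *usable* if $800Bh_ms_m\le T$. Phase $1$ is usable by assumption.

For a usable $m$, apply Lemma 4 with $x=4s_m$ and $\rho=\lceil Bh_m\rceil$. Since $e^z\ge2z$, we have $\nu_m\le\nu(\rho)+C_B$. So, in expectation, at least $c_B(1+\nu_m)$ rounds end in the window
$$\mathcal I_m=(4\cdot10^{-5}s_m,\ 800Bh_ms_m).$$

Next we show that
$$m<m'\le J\ \text{ and }\ s_{m'}\le10^8Bh_ms_m\quad\Longrightarrow\quad m'-m\le C_B.\tag{12}$$
For $m\le l\le m'$, (1) gives $h_m\le2(10^8Bh_m)^{1/4}h_l$, so $h_l\ge c_Bh_m^{3/4}$. Each of the first $m'-m-1$ ratios $s_{l+1}/s_l$ is then at least $2\vee c_Bh_m^{3/32}$. Eleven such ratios have product at least $c_Bh_m$, and each further ratio contributes a factor of at least $2$. This proves (12).

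By (12), each time lies in at most $C_B$ windows. The expected number of rounds is therefore at least $c_B\sum_{m\text{ usable}}(1+\nu_m)$.

Taking $m'=J$ in (12) shows that every unusable phase is among the last $C_B$ phases. Also, (1) gives $h_m\le2(3h_m^{1/8})^{1/4}h_{m+1}$. Hence $h_m\le3h_{m+1}^2\le\exp^{(2)}(h_{m+1})$, and $\nu_{m+1}\le\nu_m+2$.

If $m_0+1$ is the first unusable phase, the phases after $m_0$ thus contribute at most $C_B(1+\nu_{m_0})$ to $M_h$. The usable phases therefore account for at least $c_BM_h$. □

## 6. Conclusions and future work

ScreenUCB closes the gap in regret order between ClusUCB and OCUCB. Theorems 1 and 2 determine, up to constant factors, how many rounds each admissible regret bound costs. The results are theoretical: we have neither optimized the constants nor run simulations. We do not know whether the Lai–Robbins constant can be attained together with these guarantees.

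## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In *COLT*, 2017.

Anonymous. UCB with clustering and improved exploration. Manuscript.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

Auer, P. and Ortner, R. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61:55–65, 2010.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. In *NIPS*, 2013.

Desautels, T., Krause, A., and Burdick, J. W. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. *JMLR*, 15, 2014.

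Esfandiari, H., Karbasi, A., Mehrabian, A., and Mirrokni, V. Regret bounds for batched bandits. In *AAAI*, 2021.

Gao, Z., Han, Y., Ren, Z., and Zhou, Z. Batched multi-armed bandits problem. In *NeurIPS*, 2019.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

Lattimore, T. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

Lattimore, T. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19(20):1–32, 2018.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. Batched bandit problems. *Annals of Statistics*, 44:660–681, 2016.

## Appendix

### A. Proofs of the corollaries

*Proof of Corollary 1.* Put $\eta=H/T$ and $v_0(\varepsilon)=T(1\vee\varepsilon/\eta)^{-2}$. The map $V\mapsto V\ell(T/V)$ is non-decreasing, and $\ell(y^2)\le2\ell(y)$. So, for $V=V_{\varepsilon\vee b}$,
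$$V\ell(T/V)\le(V+v_0)\,\ell(T/v_0)\le2\Big(v_0(\varepsilon)+\sum_{i=1}^Kv_i(\varepsilon)\Big)\ell(\varepsilon/\eta).$$
The term with $v_0$ integrates to at most $CT\eta=CH$. By (1) and (10), the term with $v_i$ integrates to at most $C\ell(\bar\Delta_i/\eta)/\bar\Delta_i$. The term of the optimal arm equals that of the second-best arm. Now (8) and (9) give the first inequality. The second follows from $H_i\le2H/\Delta_i$. □

*Proof of Corollary 2.* Take $b=\sqrt{K/T}$ and number the arms by increasing gap. Then $H_i\ge i/\bar\Delta_i^2$ and $T\bar\Delta_i^2\ge i$. By (1),
$$\frac{h(T/H_i)}{\bar\Delta_i}\le\frac{2h(1)}{\bar\Delta_i}\Big(\frac{T\bar\Delta_i^2}i\Big)^{1/2}=2h(1)\sqrt{T/i}.$$
These terms sum to at most $4h(1)\sqrt{KT}$, and $Tb=\sqrt{KT}$. □

*Proof of Corollary 3.* Every phase has $h_m\le2\rho L$. Hence $J=\Omega(1+L/\log(\rho L))$ and $\nu_m\ge(\nu(\rho L)-1)_+$, which gives the lower bound.

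For the upper bound, first consider the phases with $h_m\ge\sqrt{\rho L}$. There are $O(1+L/\log(\rho L))$ of them. Each has $\nu_m\le\nu(\rho L)+1$, because $e^z\ge z^2$ for $z\ge0$.

Any other phase has $\log(T/s_m)\le\sqrt L$, and such phases exist only if $\rho<L$. There are $O(\sqrt L)$ of them, each with $\nu_m\le\nu(1)\le\nu(\rho L)+\log^*(L^2)$. Since $\sqrt L\log^*(L^2)=O(L/\log L)$, their contribution is also within the claimed bound. □

### B. Why unequal pulls?

ClusUCB and UCB-Improved pull all surviving arms equally often. After $M$ rounds, their counts $N_i(T)$ take at most $M+2$ distinct values, allowing for a last round cut short by the horizon. The next result shows that this restriction costs rounds.

**Proposition 1.** *Let $B\ge1$, $K=2^k$ and $T=K^6$, with $k$ large enough in terms of $B$. Suppose an algorithm has $\mathbb E[R_T]\le B\log T\sum_{i\ne*}1/\Delta_i$ on every Bernoulli instance with a unique optimal arm. If its final counts always take at most $M$ distinct values, then $M\ge k/(528B)$.*

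*Proof.* Let the optimal mean be $\frac12$. For $j=1,\dots,k$, let class $j$ consist of $2^{k-j}$ arms with gap $\delta_j=2^{-j-1}$. The assumed bound is then $12BkK\log K$. Put $n_j=\log K/(22\delta_j^2)$, which is at most $T/2$.

Fix an arm $i$ in class $j$, and let $\mathbb P'$ be the instance in which its mean is $\frac12+\delta_j$. All sub-optimal gaps there are at least $\delta_j\ge1/(2K)$, so
$$\mathbb P'(N_i(T)\le T/2)\le\frac{2BK\log T}{T\delta_j^2}\le K^{-2}.$$
Under $\mathbb P'$, the likelihood ratio of one reward has second moment $1+4\delta_j^2/(\frac14-\delta_j^2)\le e^{22\delta_j^2}$. The event $\{N_i(T)\le n_j\}$ is $(i,n_j)$-determined. By Cauchy–Schwarz, $\mathbb P(N_i(T)\le n_j)\le K^{-1/2}$.

Let $c_j$ be the $\lceil2^{k-j}/2\rceil$-th largest count in class $j$. By Markov's inequality and a union bound, $c_j>n_j$ holds for all $j$ with probability at least $1-2kK^{-1/2}\ge\frac12$.

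On this event, group the classes by the value of $c_j$. There are at most $M$ groups. In a group of $g$ classes, the smallest index $j$ has $c_j\ge4^{g-1}n_j\ge g^2n_j$. That class alone incurs regret at least
$$\tfrac12\,2^{k-j}\delta_j\,g^2n_j=\frac{g^2K\log K}{22}.$$
The group sizes sum to $k$, so $\sum g^2\ge k^2/M$. Therefore $k^2K\log K/(44M)\le12BkK\log K$, which is the claim. □

For these $K$ and $T$, equal pulls require $\Omega(\log T)$ rounds to reach the UCB1 bound. ScreenUCB reaches the OCUCB bound in $O(\log T/\log\log T)$ rounds.
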